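# On the Hardness of Learning Words from Unsegmented Text

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automata whose edges are labeled by words with distinct first symbols can be learned in polynomial time from positive data, even though the data do not show where the words end. We ask what remains of this for an unrestricted lexicon. Assuming the hardness of learning with errors, we show that the problem becomes intractable even without a grammar, that is, when the text is a concatenation of independent words over the binary alphabet. (*i*) There are lexicons for which a learner with unlimited time finds a $1-o(1)$ fraction of the word boundaries in a text of polynomial length, while every polynomial-time learner has accuracy $o(1)$. These lexicons are prefix codes apart from words of total probability $o(1)$. (*ii*) The distribution of the text cannot be learned in polynomial time, even if the set of words is given and every word has inverse-polynomial probability. (*iii*) When the data are independent sentences, word-labeled automata with three states are already hard to learn.

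**Keywords:** word segmentation, learning from positive data, word-labeled automata, learning with errors

## 1. Introduction

A learner who hears continuous speech has to discover the words along with the grammar. Yokomori (1995) gave a class for which both can be done in polynomial time. A *strictly deterministic automaton* (SDA) has edges labeled by strings, subject to two conditions: no label is used twice, and distinct labels begin with distinct symbols. The second condition, the *strict prefix property*, allows no more words than there are letters. It is thus the first obstacle to the application to natural language acquisition proposed in that paper. Can it be dispensed with?

The most favorable test case has a single state and random data. Words are drawn independently from an unknown lexicon and written without spaces. For instance, {no, now, here, where} may produce

> "nowherenowherewherenohere".

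This is the unigram model, which underlies much of the work on word discovery (Olivier, 1968; de Marcken, 1996; Brent, 1999; Goldwater, Griffiths, & Johnson, 2009) and a widely used tokenizer (Kudo, 2018). It also idealizes the streams that infants were shown to segment by Saffran, Aslin, and Newport (1996).

To our knowledge, the complexity of learning from such a stream has been open. Two kinds of negative result come close.

- Finding a smallest lexicon for given strings is NP-hard (Néraud, 1990). So is finding an optimal tokenizer (Whittington, Bachmann, & Pimentel, 2025), even approximately (Kastreva, Whittington, Komm, & Pimentel, 2026). These results concern optimization on adversarial corpora. They do not apply to a long random text generated by the model.
- Probabilistic automata and hidden Markov models are hard to learn from random data (Kearns et al., 1994; Mossel & Roch, 2005; Sharan, Kakade, Liang, & Valiant, 2018; Han, Jiang, & Wu, 2024). In these constructions the source carries a hidden computation in its state. A source of independent words forgets everything after each word, and all its words can be listed in polynomial space.

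We show that the problem is hard nevertheless. Although the source has no memory, a *parser* of its output does: the end of one word determines how the next is read, and hence where the next one ends. We design the lexicon so that this recurrence computes inner products with a secret vector. The main difficulty is that a lexicon which determines its boundaries also leaks statistical information about them at every word. We shape this leak so that it can be generated from noisy linear equations, without knowledge of the secret.

Section 3 proves that segmentation can be statistically easy and computationally hard (Theorem 8). Section 4 gives a stronger time bound for learning the distribution (Theorem 13) and transfers it to automata with three states (Corollary 14). The lower bounds are conditional on the hardness of learning with errors (Regev, 2009). None of them requires the learner to output a lexicon or an automaton.

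## 2. Definitions

### 2.1. Basic Definitions and Notations

Throughout, $d$ is a sufficiently large integer and $q$ is a prime with $\log q=o(d)$. We identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$. A quantity is *negligible* if it is at most $q^{O(1)}2^{-d}$. The *distance* between distributions is total variation distance.

We write $\mathbf e(x)=\exp(2\pi\sqrt{-1}\,x)$, and $\|x\|$ for the distance from $x$ to the nearest integer. For a finitely supported function $f$ on $\mathbb Z$, let $\hat f(\theta)=\sum_j f(j)\mathbf e(\theta j)$. Convolution is denoted by $*$. Real numbers in our algorithms are computed to polynomially many bits, which causes negligible error.

Let $N=q^8$, and let $\varphi$ be the distribution of the number of heads in $N$ fair coin tosses. Then

$$|\hat\varphi(\theta)|=|\cos\pi\theta|^N\le \exp(-N\|\theta\|^2).\tag{1}$$

In particular, $\varphi$ modulo $q$ is at negligible distance from uniform.

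### 2.2. Learning from Unsegmented Text

**Definition 1** A *lexicon* $M$ is a finite set of nonempty strings, called words, with a rational probability distribution on it. Its *size* is the total length of the words and of their probabilities written in binary. The *stream* of $M$ is the concatenation $w_1w_2\cdots$ of independent words drawn from $M$. A *text of $T$ words* is the string $w_1\cdots w_T$. Its *boundaries* are the numbers $len(w_1\cdots w_t)$ for $1\le t<T$.

Thus a lexicon is a probabilistic word-labeled automaton with one state. It satisfies the first condition on SDAs, but not necessarily the second.

**Definition 2** A *segmenter* receives a text and outputs a set $\widehat{\mathcal B}$ of positions. If $\mathcal B$ is the set of boundaries, its *accuracy* is
$$|\mathcal B\cap\widehat{\mathcal B}|\,/\max(|\mathcal B|,|\widehat{\mathcal B}|),$$
the smaller of precision and recall.

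**Definition 3** A *distribution learner* receives $T$ and a bound $n$ on the size of $M$, and reads the stream of $M$ symbol by symbol. With probability at least $3/4$, it outputs a circuit evaluating the probabilities of a distribution within distance $1/20$ of that of a text of $T$ words. It is *polynomial-time* if its running time is polynomial in $n$ and $T$.

This is learning with an evaluator in the sense of Kearns et al. (1994).

### 2.3. Learning with Errors

Let $\chi$ be the distribution of $qX$ rounded to the nearest integer modulo $q$, where $X$ is normal with mean $0$ and standard deviation $1/(d\sqrt{2\pi})$. For $\eta\sim\chi$, the number $\beta=\mathbb E\,\mathbf e(\eta/q)$ is real and at least $1/2$. Also, $\|\eta/q\|\le d^{-1/2}$ with probability $1-O(1/d)$.

**Definition 4** In the problem LWE$(d,q)$ one is given independent pairs $(A,y)$, with $A$ uniform in $\mathbb Z_q^{d-1}$. In the *planted case*, $y=\langle A,s'\rangle+\eta$ for one uniformly chosen secret $s'$ and fresh $\eta\sim\chi$. In the *null case*, $y$ is uniform and independent of $A$. The *advantage* of an algorithm is the difference between its acceptance probabilities in the two cases.

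The *LWE assumption* says that polynomial-time algorithms have advantage $o(1)$ when $d^2\le q\le d^{O(1)}$. Regev (2009) showed that an efficient distinguisher for these parameters yields an efficient quantum algorithm approximating the length of the shortest vector of any lattice within a factor $\tilde O(d^2)$.

The *subexponential LWE assumption* says that for some $\delta\in(0,1)$, algorithms running in time $2^{d^\delta}$ have advantage $o(1)$ when $d^2\le q\le 2^{d^\delta}$.

We use dimension $d-1$ to make room for one equation without noise. The following device is due to Brakerski et al. (2013).

**LEMMA 1** *An instance of LWE$(d,q)$ can be efficiently turned into samples of the same kind in dimension $d$, together with an extra pair $(A_0,y_0)$, where $A_0$ is an independent uniform nonzero vector. In the planted case the new secret $s$ is uniform and $y_0=\langle A_0,s\rangle$. In the null case $y_0$ is uniform and independent of everything else.*

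**Proof:** Choose $A_0$, a uniform $s_0\in\mathbb Z_q^d$, and a matrix $U$ whose columns form a basis of $A_0^\perp$. Put $y_0=\langle A_0,s_0\rangle$. Replace each sample $(A',y')$ by $(A,\,y'+\langle A,s_0\rangle)$, where $A$ is a uniform solution of $U^{\mathsf T}A=A'$. The new secret is $s=s_0+Us'$. ■

## 3. Finding the Word Boundaries

### 3.1. The Lexicons

Let $k$ be an integer with $54\le k\le d^{1/3}$, and let $q$ be the least prime above $d^{6k}$. Put

$$K=4d^2,\qquad R=d^2,\qquad h=\lfloor q/d^2\rfloor,\qquad n=q^{18}.$$

We consider texts of $T$ words, where $n\le T\le n^{k/54}=q^{k/3}$. Since $\log T=o(d)$, a negligible quantity multiplied by $T$ is $o(1/d)$.

**LEMMA 2** *In time $q^{O(1)}$ one can find $c\in\mathbb Z_q$ which is a root modulo $q$ of no nonzero integer polynomial having at most $k$ terms, degree at most $kR$, and coefficients in $[-K,K]$. In particular, $c\ne0$.*

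**Proof:** There are at most $((2K+1)(kR+1))^k\le d^{5k}$ such polynomials. Each is nonzero modulo $q$ and has at most $kR\le d^3$ roots. Since $d^{5k+3}<q$, exhaustive search succeeds. ■

Let $Y$ be the sum of $d$ independent uniform elements of $\{0,\dots,h-1\}$, and define

$$\psi(j)=\Pr[\,0\le j-Y<q\,].$$

Then $\psi$ vanishes outside $[0,q+q/d)$ and equals $1$ on $[q/d,q)$. It sums to $1$ on each residue class modulo $q$. Its restriction to the class $z$ is therefore a distribution, which we call $\psi_z$. If $q/d\le z<q$, then $\psi_z$ is concentrated at $z$. We call such $z$ *clear*.

A *mark* is a pair $a=(\ell,b)\in\{1,\dots,d\}\times\mathbb Z_q$. We number the marks from $1$ to $dq$ and identify each with its number.

**Definition 5** For $s\in\mathbb Z_q^d$, the lexicon $M_s$ produces the word

$$0^{\,i+1}\,1^{a}\,0^{\,j},$$

where $i\sim\varphi$, the mark $a=(\ell,b)$ is uniform and independent of $i$, and $j\sim\psi_z$ with $z=b\,s_\ell-c\,i \bmod q$. The lexicon $M_*$ is defined in the same way, except that $z$ is uniform and independent of $i$ and $a$.

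Write $i_t$, $a_t=(\ell_t,b_t)$ and $j_t$ for the components of the $t$-th word. A text amounts to the marks, the final value $j_T$, and the *gaps*

$$g_0=i_1,\qquad g_t=j_t+i_{t+1}\quad(1\le t<T).$$

To segment it is to find the numbers $j_t$. Define $z_0=0$ and

$$z_t=c\,(z_{t-1}-g_{t-1})+b_t\,s_{\ell_t}\pmod q.\tag{2}$$

Unwinding this recurrence gives $z_t=\langle B_t,s\rangle+r_t$, where

$$B_t[\ell]=\sum_{v\le t,\ \ell_v=\ell}c^{\,t-v}b_v,\qquad r_t=-\sum_{0\le v<t}c^{\,t-v}g_v .\tag{3}$$

The vector $B_t$ depends only on marks, and $r_t$ depends only on the gaps before $g_t$.

**LEMMA 3** *The size of $M_s$ is at most $n$. After words of total probability at most $2/d$ are deleted, no word is a prefix of another. In a text of $M_s$ we have $j_t\equiv z_t \pmod q$. Given all marks and earlier gaps, $g_t$ has distribution $P(\cdot\mid z_t)$, where $P(\cdot\mid z)=\psi_z*\varphi$.*

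**Proof:** There are at most $2dq(N+1)$ words. Each takes $O(N)$ bits, including its probability, so the size is at most $q^{18}$.

Keep the words for which $z$ is clear. Since $i$ is almost uniform modulo $q$, they have probability at least $1-2/d$. Among them, $i$ and $a$ determine $j$, and $j>0$. Hence they form a prefix code.

The congruence follows by induction from $i_t=g_{t-1}-j_{t-1}$, with $j_0=0$. Finally, given the marks, the earlier words and $i_t$, the variables $j_t\sim\psi_{z_t}$ and $i_{t+1}\sim\varphi$ are independent. ■

### 3.2. Segmentation with Unlimited Time

All segmenters in this section may know $d,k,q,c$ and $T$. They are not given $s$.

**LEMMA 4** *There is a segmenter whose expected accuracy on a text of $T$ words of $M_s$ is at least $1-3/d$, for every $s$.*

**Proof:** Let $\mu(z)$ be the mean of $\psi_z$. For a candidate $s'\in\mathbb Z_q^d$, compute $z'_t$ from (2) with $s'$ in place of $s$. The segmenter chooses $s'$ to minimize

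$$\mathrm{loss}(s')=\sum_{t=1}^{T-1}\bigl(g_t-N/2-\mu(z'_t)\bigr)^2$$

and guesses $j_t=z'_t$. If $s'=s$, this guess is right whenever $z_t$ is clear, which has probability at least $1-2/d$. It remains to show that $s$ is the unique minimizer with probability at least $1-1/d$.

Fix $s'\ne s$, and put
$$D_t=\mu(z_t)-\mu(z'_t),\qquad S=\sum_t D_t^2,\qquad \xi_t=g_t-N/2-\mu(z_t).$$

We first show that $S$ is large. Condition on the first $t-1$ words. We have
$$z'_t-z_t=c(z'_{t-1}-z_{t-1})+b_t(s'-s)_{\ell_t},$$
which is nonzero with probability at least $(1-1/q)/d$ over $a_t$. Given $a_t$ as well, each of $z_t,z'_t$ is a constant minus $c\,i_t$, so both are clear with probability at least $1-3/d$. Thus $|D_t|\ge1$ with conditional probability at least $1/(2d)$. By the Chernoff bound, $S\ge T/(8d)$ except with probability $\exp(-\Omega(T/d))$.

Next, condition on the marks and the gaps before $g_t$. This fixes $D_t$. The variable $\xi_t$ is a sum of $N$ centered coin tosses and an independent centered variable of range at most $q$. By Hoeffding's lemma, its conditional moment generating function at $\theta$ is at most $\exp(\theta^2N/4)$. Applying this successively with $\theta=-D_t/N$ gives

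$$\mathbb E\exp\Bigl(-\frac1N\sum_t\xi_tD_t-\frac{S}{4N}\Bigr)\le1 .$$

If $\mathrm{loss}(s')\le\mathrm{loss}(s)$, then $-\sum_t\xi_tD_t\ge S/2$, and the exponent is at least $S/(4N)$. By Markov's inequality, this happens together with $S\ge T/(8d)$ with probability at most $\exp(-T/(32dN))$. Since $T\ge q^{18}$, a union bound over the $q^d$ candidates completes the proof. ■

### 3.3. The Simulation Algorithm SIM

The proof of Lemma 4 exploits the dependence of $g_t$ on $z_t$. We now show that this dependence is weak and involves only a few characters of $\mathbb Z_q$. Let $P_0=(\psi/q)*\varphi$, the distribution of a gap $g_t$ ($t\ge1$) under $M_*$.

**LEMMA 5** *In time $q^{O(1)}$ one can compute functions $\alpha_\kappa$, for $0<|\kappa|\le K$, with*
$$|\alpha_\kappa|\le \frac1{4q^2},\qquad \alpha_{-\kappa}=\overline{\alpha_\kappa},\qquad \sum_gP_0(g)\alpha_\kappa(g)=0,$$
*such that for every $z$, the distribution $P(\cdot\mid z)$ is at negligible distance from*

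$$\tilde P(g\mid z)=P_0(g)\Bigl(1+\sum_{0<|\kappa|\le K}\alpha_\kappa(g)\,\mathbf e(\kappa z/q)\Bigr).$$

**Proof:** Expanding the indicator of $j\equiv z$ in characters gives

$$P(g\mid z)=\sum_{|\kappa|<q/2}P_\kappa(g)\,\mathbf e(\kappa z/q),\qquad P_\kappa(g)=\frac1q\sum_j\psi(j)\,\mathbf e(-\kappa j/q)\,\varphi(g-j).$$

Suppose that $|\kappa|>K$. We have $\hat P_\kappa(\theta)=q^{-1}\hat\psi(\theta-\kappa/q)\hat\varphi(\theta)$. Both $|\hat\psi|/q$ and $|\hat\varphi|$ are at most $1$. Both are at most $2^{-d}$ at arguments $\theta$ with $\|\theta\|\ge1/h$, by (1) and by
$$|\hat\psi(\theta)|/q\le|\mathbb E\,\mathbf e(\theta Y)|\le(2h\|\theta\|)^{-d}.$$
Since $\|\kappa/q\|\ge2/h$, one of $\|\theta\|$ and $\|\theta-\kappa/q\|$ is at least $1/h$. Fourier inversion gives $|P_\kappa(g)|\le2^{-d}$. There are at most $2N$ possible gaps, so these terms are negligible in total.

Now suppose that $0<|\kappa|\le K$. Since $\psi$ sums to $1$ on each class,
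$$\sum_j\psi(j)\mathbf e(-\kappa j/q)=0,\tag{4}$$
and hence $\sum_gP_\kappa(g)=0$. Also $|P_\kappa|\le P_0$.

Call $g$ *typical* if $|g-N/2|\le d\sqrt N$. By Hoeffding's inequality, the other values have negligible probability under $P_0$. For typical $g$ and $0\le j<2q$, the identity $\varphi(i+1)/\varphi(i)=(N-i)/(i+1)$ gives
$$\varphi(g-j)=\bigl(1+O(d/q^3)\bigr)\varphi(g).$$
Together with (4), this yields $|P_\kappa(g)|=O(d/q^3)P_0(g)$.

Take the function that equals $P_\kappa/P_0$ on typical $g$ and $0$ elsewhere. Its mean under $P_0$ is negligible. Subtracting that mean gives $\alpha_\kappa$. ■

We can write $\tilde P=(1-1/q)P_0+(1/q)Q$, where

$$Q(g\mid z)=P_0(g)\Bigl(1+\sum_{0<|\kappa|\le K}q\,\alpha_\kappa(g)\,\mathbf e(\kappa z/q)\Bigr)$$

is again a distribution. So the text can be generated by consulting $z_t$ only at rare random times, which we call *active*.

Active times that are far apart involve unrelated inner products with $s$. Active times that are close together involve related ones, and these cannot be taken from separate LWE samples. SIM therefore uses one sample for a whole cluster of nearby active times, applying it to one random term in the Fourier expansion of their joint density. (Golowich, Moitra, and Rohatgi (2024) obtain weakly dependent noise from independent samples in a related setting.)

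SIM first applies Lemma 1. It then runs three subprocedures.

**(1) PLAN**

Make each $t\in\{1,\dots,T-1\}$ active independently with probability $1/q$. A *cluster* is a maximal sequence of active times in which consecutive members differ by at most $R$. Choose a uniform $t^*\in\{1,\dots,T-1\}$ and uniform $\ell_1,\dots,\ell_T$. The *blocks* are the clusters and the two singletons $\{t^*\}$ and $\{T\}$. Abort unless the following hold:

- (a) every cluster has at most $k$ members;
- (b) the blocks are at distance greater than $R$ from one another and from $0$;
- (c) every value in $\{1,\dots,d\}$ occurs among any $R$ consecutive $\ell_t$.

For each cluster $C$, choose $(\kappa_t)_{t\in C}$ uniformly among the $V_C=(2K+1)^{|C|}-1\le q$ nonzero integer vectors with entries in $[-K,K]$. Put $\kappa_{t^*}=\kappa_T=1$. Assign the pair $(A_0,y_0)$ to the block $\{T\}$, and a fresh sample to every other block. Denote the pair assigned to $C$ by $(A_C,y_C)$.

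[Probability of aborting] Condition (a) fails with probability at most $T(R/q)^k\le q^{-k/6}$. Condition (b) fails with probability $O(R/q+R/T)$. Condition (c) fails with probability at most $Td\exp(-d)$. The total is $o(1/d)$.

**(2) MARKS**

For each block $C$ and each $\ell$, let the *pivot* of $(C,\ell)$ be the last $v\le\min C$ with $\ell_v=\ell$. Choose $b_v$ uniformly for every $v$ that is not a pivot. Then, taking the blocks from left to right, choose the values $b_v$ at the pivots of $C$ so that

$$\sum_{t\in C}\kappa_tB_t=A_C.\tag{5}$$

[Correctness of MARKS] By (b) and (c), the pivots of $C$ exist and lie after all earlier blocks, so they do not affect earlier equations. If $v$ is the pivot of $(C,\ell)$, then by (3), $b_v$ enters only coordinate $\ell$ of (5). Its coefficient is

$$c^{\,\min C-v}\sum_{t\in C}\kappa_t\,c^{\,t-\min C},$$

which is nonzero by (a) and Lemma 2. For fixed values at the other positions, (5) is therefore a bijection between the pivot values and the tuples $(A_C)$.

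It follows that $b_1,\dots,b_T$ are uniform and independent. They are also independent of the choices made in PLAN, of $s$, and of the noise. Here we ignore the restriction $A_0\ne0$, at a cost of $q^{-d}$ in distance.

**(3) GAPS**

For each cluster $C$, let $\tau_C$ be its last member with $\kappa_t\ne0$, and define

$$F_C=1+\frac{V_C}{\beta}\,\mathrm{Re}\Bigl[\ \mathbf e\Bigl(\frac{y_C+\sum_{t\in C}\kappa_tr_t}{q}\Bigr)\prod_{t\in C,\ \kappa_t\ne0}q\,\alpha_{\kappa_t}(g_t)\Bigr].$$

Draw $g_0\sim\varphi$, and then $g_1,\dots,g_{T-1}$ in order. If $t=\tau_C$ for a cluster $C$, draw $g_t$ with probabilities $P_0(g_t)F_C$. Otherwise draw it from $P_0$.

Finally, draw $j_T\sim\psi_z$ with $z=y_0+r_T$, and put $y^*=y_{\{t^*\}}+r_{t^*}$. SIM outputs $(X,t^*,y^*)$, where $X$ is the text with the chosen marks, gaps and $j_T$.

[Correctness of GAPS] The product has at least one factor, so its modulus is at most $1/(4q)$. Hence $|F_C-1|\le1/2$. Further, $F_C$ involves no gap after $g_{\tau_C}$. It involves $g_{\tau_C}$ only through one factor $\alpha_\kappa$, which has mean zero under $P_0$. Thus $P_0F_C$ is a probability distribution in $g_{\tau_C}$, whatever the earlier gaps are.

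### 3.4. Correctness of SIM

**LEMMA 6** *The output of SIM is within distance $O(1/d)$ of the following distribution, in which $t^*$ is uniform and independent of $X$.*

1. *In the planted case, $X$ is a text of $T$ words of $M_s$ for uniform $s$, and $y^*=z_{t^*}+\eta$ with independent $\eta\sim\chi$.*
2. *In the null case, $X$ is a text of $T$ words of $M_*$, and $y^*$ is uniform and independent of $(X,t^*)$.*

**Proof:** Fix active times, $t^*$ and $\ell_1,\dots,\ell_T$ for which PLAN does not abort. Given $g_0$ and everything chosen before GAPS, the probability of $(g_1,\dots,g_{T-1})$ is

$$\prod_tP_0(g_t)\prod_{\text{clusters }C}F_C.\tag{6}$$

In the null case, the $y_C$ are uniform and independent of one another and of the marks. Averaging over them replaces each $F_C$ by $1$. The values $y_0+r_T$ and $y^*$ are uniform and independent of the rest. This proves the second claim.

In the planted case, (3) and (5) give

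$$y_C+\sum_{t\in C}\kappa_tr_t=\sum_{t\in C}\kappa_tz_t+\eta_C ,$$

where $\eta_C$ is the noise of the sample assigned to $C$. In particular, $y_0+r_T=z_T$ and $y^*=z_{t^*}+\eta$.

Condition also on $s$ and the marks. By the correctness of MARKS, the noises and the vectors $(\kappa_t)_{t\in C}$ keep their original independent distributions. We may therefore average the factors of (6) separately.

Averaging $F_C$ over $\eta_C$ cancels $1/\beta$. Averaging over $(\kappa_t)_{t\in C}$ then cancels $V_C$ and leaves

$$1+\sum_{(\kappa_t)\ne0}\mathrm{Re}\prod_{t\in C,\ \kappa_t\ne0}q\,\alpha_{\kappa_t}(g_t)\,\mathbf e(\kappa_tz_t/q)\;=\;\prod_{t\in C}\frac{Q(g_t\mid z_t)}{P_0(g_t)}.$$

The equality follows by expanding the product on the right, which is real.

Thus the gaps have the same law as if they were drawn successively from $Q(\cdot\mid z_t)$ at active times and from $P_0$ at other times. Consider this latter experiment without the possibility of aborting, which changes the distribution by $o(1/d)$. Averaging over the active times shows that it draws each $g_t$ from $\tilde P(\cdot\mid z_t)$. By Lemma 5, replacing $\tilde P$ by $P$ at all steps costs another $o(1/d)$. By Lemma 3, the result is a text of $M_s$. ■

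### 3.5. Time Analysis and the Lower Bound

SIM uses at most $T$ samples and tables of size $q^{O(1)}$. It runs in time $(Tq)^{O(1)}$.

**LEMMA 7** *Suppose that a segmenter runs in time $\tau$ and has expected accuracy $\varepsilon$ on texts of $T$ words of $M_s$, for uniform $s$. Then LWE$(d,q)$ can be solved with advantage at least $\varepsilon^2-O(d^{-1/2})$ in time $(\tau Tq)^{O(1)}$.*

**Proof:** Obtain $(X,t^*,y^*)$ from SIM, and run the segmenter on $X$ for at most $\tau$ steps. Among its proposed boundaries between marks $t^*$ and $t^*+1$, pick one uniformly, and reject if there is none. Let $\hat\jmath$ be the number of zeros between mark $t^*$ and the chosen position. Accept if and only if $\|(y^*-\hat\jmath)/q\|\le d^{-1/2}$.

We may analyze this test on the two distributions of Lemma 6. In the null case it accepts with probability $O(d^{-1/2})$.

In the planted case, let $H$ be the set of $t$ for which the $t$-th boundary is proposed. Let $m_t$ be the number of proposals between marks $t$ and $t+1$. Condition on the words and the output of the segmenter. By the Cauchy–Schwarz inequality, the probability that $\hat\jmath=j_{t^*}$ is

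$$\frac1{T-1}\sum_{t\in H}\frac1{m_t}\ \ge\ \frac{|H|^2}{(T-1)\,|\widehat{\mathcal B}|}$$

whenever $H\neq\emptyset$. So this probability is always at least the square of the accuracy, and its expectation is at least $\varepsilon^2$. If $\hat\jmath=j_{t^*}$, then $y^*-\hat\jmath\equiv\eta$. The test therefore accepts with probability at least $\varepsilon^2-O(1/d)$. ■

We can now state the main result.

**THEOREM 8** *Assume LWE, and let $C\ge1$ be any integer. For infinitely many $n$ there is an efficiently samplable family of lexicons over $\{0,1\}$, of size at most $n$, with the following properties for every efficiently computable $T$ with $n\le T\le n^C$.*

1. *Each lexicon is a prefix code apart from words of total probability $o(1)$.*
2. *A segmenter that knows the family, but not the lexicon, can achieve expected accuracy $1-o(1)$ on a text of $T$ words.*
3. *Every polynomial-time segmenter, even one that knows the family, has expected accuracy $o(1)$ on a text of $T$ words of a random member.*

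*Under the subexponential LWE assumption, both $n^C$ and the polynomial time bound can be replaced by $n^{\gamma\log n/\log\log n}$, for some $\gamma>0$.*

**Proof:** Take the family $\{M_s\}$ with $k=54C$. Then $q$ and $T$ are polynomial in $d$, and the three claims follow from Lemmas 3, 4 and 7.

For the last statement, take $k=\lfloor d^{\delta/3}\rfloor$. If $T,\tau\le n^{k/54}$, the algorithm of Lemma 7 runs in time $\exp(O(k^2\log d))\le2^{d^\delta}$. Since $\log n=\Theta(k\log k)$, we have $k=\Theta(\log n/\log\log n)$. ■

## 4. Learning the Distribution

The lexicons $M_s$ contain very rare words, and the bound of Theorem 8 is quasi-polynomial. For distribution learning we can remove both limitations by using highly ambiguous lexicons.

In this section, $q$ is the least prime above $d^3$, $R=d^2$, $c$ is a primitive root modulo $q$, and $\omega=c^{-R}$. Let $I$ be the set of $m=2dq^4$ consecutive integers centered at $N/2$, and let $I_x=\{i\in I: i\equiv x \pmod q\}$.

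### 4.1. The Lexicons

**LEMMA 9** *In polynomial time one can compute rational distributions $\varphi_x$ and $f_x$ on $I_x$, for $x\in\mathbb Z_q$, such that $f_x\ge q/(2m)$ on $I_x$, and such that each of $\varphi_z*\varphi_x$ and $\varphi_z*f_x$ depends, up to negligible distance, only on $x+z$.*

**Proof:** Let $\varphi_x$ be $\varphi$ conditioned on $I_x$. By (1) and Hoeffding's inequality, it differs negligibly from the restriction of $q\varphi$ to the class $x$.

To define $f_x$, let $D=d^2$. Let $p$ be a real polynomial of degree at most $D$ whose maximum modulus on the interval spanned by $I$ is $1$. Markov's inequality for polynomials gives $|p'|\le2D^2/(m-1)$ there. Dividing $I$ into intervals of $q$ integers, we get
$$|\mathrm{avg}_I\,p-\mathrm{avg}_{I_x}p|\le2qD^2/(m-1).$$
Also, $|p|\ge1/2$ on an interval of length $(m-1)/(4D^2)$, so $\mathrm{avg}_{I_x}|p|\ge1/(10D^2)$. Since $m\ge qd^{10}$, every polynomial of degree at most $D$ satisfies

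$$|\mathrm{avg}_I\,p-\mathrm{avg}_{I_x}p|\le\tfrac12\,\mathrm{avg}_{I_x}|p| .$$

By the Hahn–Banach theorem, there is $u:I_x\to[-\frac12,\frac12]$ with $\mathrm{avg}_I\,p=\mathrm{avg}_{I_x}((1+u)p)$ for all such $p$. Linear programming finds a rational $u$. Put $f_x=(1+u)q/m$. Its moments up to order $D$ do not depend on $x$.

Let $h_x$ stand for either $\varphi_x$ or $f_x$. Up to negligible error, $\varphi_z*h_x$ is the restriction of $q\,(\varphi*h_x)$ to the class $x+z$. It thus suffices to show that $\varphi*h_x$ depends negligibly on $x$. By (1) and Fourier inversion, it is enough to show this for $\hat h_x(\theta)$ when $|\theta|\le\sqrt d/q^4$.

For $\varphi_x$, the transform is negligibly different from $\sum_{\kappa\in\mathbb Z_q}\mathbf e(-\kappa x/q)\hat\varphi(\theta+\kappa/q)$. All terms with $\kappa\ne0$ are negligible.

For $f_x$, replace $\mathbf e(\theta i)$ by its Taylor polynomial of degree $D$ about $N/2$. The error on $I$ is at most $(2\pi d^{3/2})^{D+1}/(D+1)!$, which is negligible. The mean of the polynomial does not depend on $x$. ■

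We add two marks to the *ordinary* marks $(\ell,b)$. They are the *signs* $\sigma=\pm1$, numbered $dq+1$ and $dq+2$.

**Definition 6** The lexicon $M'_s$ produces a word as follows. With probability $1/q$ the word is *idle*. Independently, with probability $1/q$, its mark is to be a sign, and otherwise it is to be ordinary. Choose a uniform $x\in\mathbb Z_q$, and then choose $a$ and $z$ by the applicable rule.

1. If the word is idle, $a$ is a uniform mark of the chosen kind and $z$ is uniform, independently of each other and of $x$.
2. If it is ordinary and not idle, $a=(\ell,b)$ is uniform and $z=b\,s_\ell-c\,x$.
3. If it is a sign and not idle, $\sigma$ has mean $d^{-1}\cos(2\pi\omega x/q)$. Independently, $z$ is drawn with probabilities $(1+\cos(2\pi z/q))/q$.

The word is $0^{\,i+1}1^a0^{\,j}$, where $(i,j)\sim f_x\times f_z$ for an idle word and $(i,j)\sim\varphi_x\times\varphi_z$ otherwise.

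The lexicon $M'_*$ is the same, except that $a$ and $z$ are always chosen by rule 1.

All these lexicons have the same set of words, namely all $0^{i+1}1^a0^j$ with $i,j\in I$. Because of the idle words, there is an $n=d^{O(1)}$ such that each lexicon has size at most $n$ and gives every word probability at least $1/n$.

### 4.2. Simulation and Separation

Put $\gamma_0=x_1$ and $\gamma_t=z_t+x_{t+1}$, so that $\gamma_t=g_t\bmod q$. Call a word a *reset* if it is idle or has a sign.

Suppose that a reset with $z=\zeta$ is followed by $r$ words that are not resets, and then by a word with $x=x'$. As in (2) and (3),

$$x'=-(c^{\,r}\zeta+\Phi),\qquad \Phi=\langle B,s\rangle+\rho .\tag{7}$$

Here $B$ is formed from the $r$ ordinary marks as in (3). The term $\rho$ is a known linear function of the intervening $\gamma_t$, in which the last of them has coefficient $-1$.

Call a sign *linked* if it is not idle, the preceding reset is a sign that is not idle, and $c^{\,r-R}=\pm1$. Since $R<(q-1)/2$, the last condition implies $r\ge R$.

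**LEMMA 10** *Under $M'_s$, the $\gamma_t$ are independent and uniform, and independent of the idle flags, the kinds of the marks, and the ordinary marks. Given all these data, the signs are independent. A linked sign has mean $\frac1{2d}\cos(2\pi\omega\Phi/q)$. A sign with no preceding reset has mean of modulus at most $1/d$. Every other sign has mean $0$.*

**Proof:** Each $x_{t+1}$ is uniform and independent of the earlier words. We may therefore draw $\gamma_t$ uniformly and set $x_{t+1}=\gamma_t-z_t$. In this description, the $\gamma_t$ are also independent of the values $\zeta$ drawn at resets.

Each $\zeta$ affects only the mark of the next reset, so the signs are conditionally independent. Idle signs are fair. For the others, we average $d^{-1}\cos(2\pi\omega(c^r\zeta+\Phi)/q)$ over $\zeta$. For $\kappa\ne0$, the mean of $\mathbf e(\kappa\zeta/q)$ is $1/2$ if $\zeta$ comes from rule 3 and $\kappa=\pm1$, and it is $0$ otherwise. Taking $\kappa=\omega c^r$ gives the claim. ■

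**LEMMA 11** *Let $T\le2^{d/2}$. From an instance of LWE$(d,q)$ one can generate, in time $(Td)^{O(1)}$ and within distance $O(1/d)$, the stream up to its $T$-th mark. It is the stream of $M'_s$ for uniform $s$ in the planted case, and that of $M'_*$ in the null case.*

**Proof:** Apply Lemma 1 and discard the extra pair. Draw the idle flags, the kinds of the marks, the $\gamma_t$ and the $\ell_t$.

For each linked sign, take a fresh sample $(A,y)$. Except with negligible probability, every value of $\ell$ occurs among the $r\ge R$ preceding marks. As in MARKS, choose their values $b_t$ uniformly subject to $\omega B=A$. Then draw the sign with mean

$$\frac1{2d\beta}\cos\bigl(2\pi(y+\omega\rho)/q\bigr).$$

Draw all remaining $b_t$ and signs uniformly.

In the null case all signs are fair, as under $M'_*$. In the planted case, averaging over the noise gives the law of Lemma 10. The only exception is the first reset, which costs at most $1/d$ in distance.

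It remains to turn residues into gaps. Draw $g_0$ from $f_{\gamma_0}$ or $\varphi_{\gamma_0}$, according to whether the first word is idle. In the true stream, given all flags and triples $(x_t,a_t,z_t)$, the gaps are independent. If words $t$ and $t+1$ are not both idle, Lemma 9 lets us draw $g_t$ from $\gamma_t$ alone, with negligible error. If both are idle, then given $\gamma_t$, the value $z_t$ is uniform and independent of the other data. We draw it, set $x_{t+1}=\gamma_t-z_t$, and draw $g_t$ exactly. ■

**LEMMA 12** *There is a function of the first $q^6$ marks and the gaps between them which, with probability $1-o(1)$, returns $s$ under $M'_s$ and returns $*$ under $M'_*$.*

**Proof:** Let $T=q^6$. Consider each occurrence of a sign, followed by exactly $R$ ordinary marks, followed by a sign $\sigma$. For a candidate $s'$, let $\Phi'$ be given by (7) with $s'$ in place of $s$. Let $S(s')$ be the sum of $\sigma\cos(2\pi\omega\Phi'/q)$ over all these occurrences.

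Under $M'_*$, every $S(s')$ has mean $0$.

Under $M'_s$, only occurrences without idle words contribute to the mean. One starts at a given position with probability $(1-o(1))/q^2$. By Lemma 10, its expected contribution is

$$\frac1{4d}\,\mathbb E\bigl[\cos(2\pi\omega(\Phi-\Phi')/q)+\cos(2\pi\omega(\Phi+\Phi')/q)\bigr].$$

The second cosine has mean $0$, because $\rho$ is uniform and independent of $B$. If $s'\ne s$, then $\Phi-\Phi'=\langle B,s-s'\rangle$ is at negligible distance from uniform. So $S(s)$ has mean $(1-o(1))T/(4dq^2)$, and every other $S(s')$ has negligible mean.

Group the terms by starting position modulo $R+2$. Terms in one group depend on disjoint sets of words and are independent. By Hoeffding's inequality, $S(s')$ deviates from its mean by $T/(10dq^2)$ with probability at most
$$2(R+2)\exp\bigl(-\Omega(T/(Rd^2q^4))\bigr)=\exp(-\Omega(d^2)).$$
This is $o(q^{-d})$. We return a candidate with $S(s')>T/(8dq^2)$ if there is one, and $*$ otherwise. ■

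Polynomially many words therefore determine the lexicon. The obstacle in the next theorem is purely computational.

**THEOREM 13** *Under the LWE assumption, there is no polynomial-time distribution learner for lexicons over $\{0,1\}$. This holds even if the set of words is given and each word has probability at least $1/n$. Under the subexponential LWE assumption, there is $\gamma>0$ such that no distribution learner runs in time $2^{(nT)^\gamma}$.*

**Proof:** Let $T=q^6$, and let $p_s$ and $p_*$ be the distributions of a text of $T$ words of $M'_s$ and $M'_*$. We can sample from $p_*$, and we can evaluate it by dynamic programming.

Run the learner, within its time bound, on the stream supplied by Lemma 11, and let $\hat p$ be its output. Draw $X\sim p_*$, and accept if and only if $\hat p(X)\ge p_*(X)/2$.

If $\hat p$ is within $1/20$ of $p_*$, the test rejects with probability at most $1/10$. If $\hat p$ is within $1/20$ of $p_s$, then by Lemma 12,
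$$\sum_X\min(\hat p(X),p_*(X))\le1/20+o(1),$$
so the test accepts with probability at most $1/10+o(1)$.

The learner succeeds with probability at least $3/4-o(1)$ in both cases. Hence the test has advantage at least $0.35-o(1)$. Its running time is polynomial in $d$ and in that of the learner, and $nT=d^{O(1)}$. Both claims follow. ■

Finally, we return to complete sentences as positive examples. A *probabilistic word-labeled automaton* has a distribution on the edges leaving each non-final state. A *sentence* is the concatenation of the labels along a random path from the initial state to the final state.

**COROLLARY 14** *Consider probabilistic word-labeled automata over $\{0,1\}$ with three states and pairwise distinct labels. Under the LWE assumption, no algorithm learns an evaluator for their sentence distributions from independent sentences in time polynomial in their size and expected sentence length.*

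**Proof:** Given $M'_s$ or $M'_*$, build an automaton with states $p_0,p_1,p_2$, where $p_0$ is initial and $p_2$ is final.

- From $p_0$, go to $p_1$, emitting the part $1^a0^j$ of a random word.
- From $p_1$, with probability $1-q^{-7}$, stay and emit a random word.
- Otherwise go to $p_2$, emitting the part $0^{i+1}1^a$ of a random word.

The labels are distinct because $j>0$. The size and the expected sentence length are polynomial in $d$.

A sentence is distributed as a piece of the stream running from one mark to a later one, with a geometrically distributed number of words between them. Pieces that involve disjoint sets of words are independent. So Lemma 11 supplies independent sentences.

With probability $1-o(1)$, a sentence has at least $q^6$ marks. By Lemma 12, the two sentence distributions are then at distance $1-o(1)$, and the test in the proof of Theorem 13 applies. ■

## 5. Conclusions

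We have shown that, under the LWE assumption, discovering words is hard in itself. For SDAs, the strict prefix property makes the lexicon and the grammar learnable together (Yokomori, 1995). With no condition in its place, one state suffices for hardness on continuous text, and three states suffice on sentences. Independence of the words does not help, and neither does being close to a prefix code.

Unlike the NP-hardness results for lexicon selection, our bounds hold for typical texts generated by the model. Unlike the known bounds for hidden Markov models, they need no state that survives the end of a word. They are consistent with the result of Sharan et al. (2018) that substring counts predict the next symbol of a hidden Markov model with small constant average error. Theorem 8 shows that such prediction does not suffice to find the words.

Our lexicons are artificial, and the results do not say that natural lexicons are hard to learn. They say that a polynomial-time guarantee must use some further property of the lexicon or the data.

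Three questions remain open. Does Theorem 8 hold for exact prefix codes? Does it hold when every word has inverse-polynomial probability, as in Theorem 13? And can its quasi-polynomial bound be raised to an exponential one?
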